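\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\biboptions{authoryear}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GX}{\mathcal{G}}
\newcommand{\DX}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\theta_{\mathrm a}}
\newcommand{\tb}{\theta_{\mathrm b}}
\newcommand{\ala}{\alpha_{\mathrm a}}
\newcommand{\alb}{\alpha_{\mathrm b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Retiming One Movement: A Short Proof that Predicting Nondegenerate Supply Enlarges the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The demand that a signalized network can carry depends on how well its controller foresees the imminent saturation flow rate (I-SFR). In the model of Lin and Li, the I-SFRs take finitely many values and are predicted correctly with probability $\theta$. Their main theorem says that raising $\theta$ strictly enlarges the stability region and lifts its upper frontier. This paper gives a short proof. It assumes that some movement has a conflict and that its I-SFR is not a linear combination of the other I-SFRs. In their model with all joint values possible, this holds as soon as one movement with a conflict has a varying I-SFR. We start from the proportionally fair green ratios and retime that movement, so that its capacity rises and every other capacity is unchanged. One weight vector then carries the gain to all values of $\theta$. We also condense the proof that BackPressure control is stable below the upper boundary of the region. That result assumes bounded i.i.d.\ traffic, turning ratios independent of the rates, and predictions that are conditionally unbiased under green.
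\end{abstract}

\begin{keyword}
Stability region \sep imminent saturation flow rate \sep proportional fairness \sep BackPressure
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{S:intro}

Queues in an urban network grow when demand leaves the set of rates that the signals can serve. This set, the \emph{stability region}, depends both on the roads and on what the controller knows. Buses, pedestrians and driver behavior make the number of vehicles that a green signal can discharge vary from one interval to the next. A controller that foresees this number, the imminent saturation flow rate (I-SFR), can serve each movement at its better moments.

\citet{LinLi} made this precise. They attach a region $\DX_\theta$ to a predictor that succeeds with probability $\theta$. Their Theorem~1 states that, for $\ta<\tb$, the region $\DX_{\ta}$ is a proper subset of $\DX_{\tb}$ and has a frontier point dominated by a frontier point of $\DX_{\tb}$. Their Theorem~2 states that BackPressure (BP) control with predicted I-SFR attains the enlarged region.

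Weak inclusion of the regions is easy. The difficulty is to find a point that lies on the old frontier and can be improved at no cost to any movement. Our contributions are as follows.
\begin{itemize}
\item We give a short proof of the enlargement theorem. It needs one movement that has a conflict and whose I-SFR is not a linear combination of the others. Independence is not required, and a single frontier point is improved in all such movements at once.
\item We reduce the BP theorem to one comparison and the classical quadratic drift bound. Here the traffic is bounded and i.i.d., the turning ratios are independent of the rates, and the predictions are conditionally unbiased under green.
\end{itemize}
Neither proof uses a lemma of \citet{LinLi} or any other cited result.

Section~\ref{S:litr} discusses earlier work, and Section~\ref{S:model} sets up the network. Section~\ref{S:SR} proves the enlargement theorem and examines its hypothesis. Section~\ref{S:BP} treats BP, and Section~\ref{S:conc} concludes.

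\section{Related Literature}
\label{S:litr}

\subsection{Stability region}
The stability region of a constrained queueing network goes back to \citet{TE}. For parallel queues with random service rates, \citet{HLL} describe it by maximizing weighted sums of rates. \citet{SCN} determine it for a wireless downlink with imperfect channel knowledge. These works characterize the region for a given level of information.

\subsection{Gains from knowing the service rate}
Serving a user when its rate is high is the principle of opportunistic scheduling in wireless networks. See \citet{LCS} for prescribed time shares, and \citet{PdV} for scheduling by rate quantiles. Our retiming step is an instance of this principle. Our starting point is the proportionally fair allocation, with its standard first-order condition \citep{Kelly}.

The closest argument, and the only earlier proof of the enlargement theorem known to us, is that of \citet{LinLi}. They select two conflicting groups of movements and two joint I-SFR values that order the rates of the groups in opposite ways. They exchange green time between the groups at these two values, and then compare one strategy at two prediction abilities. We keep their observation that a controller may ignore its information, and their idea of shifting green time between states. We replace the exchange by a perturbation that is orthogonal to all rates but one, so that no groups or sign patterns are needed. Our weight vector also shows that the point being improved lies on the frontier. Their argument leaves this unchecked, and it is not automatic (Example~\ref{Ex:2}).

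\subsection{BP in traffic control}
BP is due to \citet{TE} and was brought to traffic signals by \citet{Wong} and \citet{Varaiya}. A recent survey is \citet{Review}. The proof of our Theorem~\ref{T:BP} is their quadratic drift argument, in the form presented by \citet{Neely}. We claim no new method there, only a shorter route that omits the auxiliary linear program of \citet{LinLi}.

\section{Problem description}
\label{S:model}

\subsection{Notation}
Let $\MM$ be the finite set of movements. Vectors are indexed by $\MM$. Inequalities, maxima and minima of vectors are taken entrywise, and $u\circ v$ is the entrywise product. We write $\one$ for the all-ones vector and $\one_m$ for the $m$th unit vector.

A network phase is a vector $\phi\in\{0,1\}^{\MM}$, with $\phi_m=1$ if $m$ has green. The set $\Phi$ of allowable phases is the product of the phase sets of the intersections. The attainable green ratio vectors form the polytope
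\[
\GX=\operatorname{conv}\Phi .
\]
Phases that hold some compatible movements at red may be included in $\Phi$ or not; the proofs cover both conventions. Every movement is served by some phase. Two movements \emph{conflict} if no phase serves both.

\begin{definition}[Upper frontier]
A point $\alpha$ \emph{dominates} $\beta$, written $\alpha\vdash\beta$, if $\alpha\ge\beta$ and $\alpha\ne\beta$. The \emph{precise upper frontier} $\bar f(\mathcal A)$ of a set $\mathcal A$ consists of the points of $\mathcal A$ that no point of $\mathcal A$ dominates.
\end{definition}

\subsection{Demand and queueing dynamics}
In interval $t$, let $x(t)\ge0$ be the queue lengths, $a(t)\ge0$ the exogenous arrivals, $s(t)\ge0$ the I-SFRs and $\phi(t)$ the chosen phase. The entry $R_{mi}(t)\in[0,1]$ of the turning matrix is the fraction of the departures from $i$ that join $m$. With offered service $u(t)=s(t)\circ\phi(t)$, the queues obey
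\begin{equation}
x(t+1)=\max\{x(t)-u(t),0\}+a(t)+R(t)\min\{x(t),u(t)\}.
\label{E:queue}
\end{equation}
Let $a$ and $R$ be the means of $a(t)$ and $R(t)$. Vehicles eventually leave the network, so $(I-R)^{-1}=\sum_{n\ge0}R^n$ exists and is nonnegative. The demand rate vector is $\lambda=(I-R)^{-1}a$.

\section{Changes in stability region}
\label{S:SR}

\subsection{I-SFR and its mean}
The vectors $s(t)$ are i.i.d.\ copies of a random vector $s$. Its possible values form a finite set $E$, and its mean is $\bar s$. Every entry of $\bar s$ is positive, since a movement that never discharges can be deleted.

\begin{definition}[Nondegenerate movement]
\label{D:nondeg}
A movement $m$ is \emph{nondegenerate} if it conflicts with some movement and the random variable $s_m$ is not almost surely a linear combination of the $s_k$, $k\ne m$.
\end{definition}

In \citet{LinLi}, $E$ is the product of the value sets of the individual movements, and the proof uses conflicting movements with varying I-SFRs. Any such movement $m$ is nondegenerate. Indeed, two points of $E$ then differ in coordinate $m$ alone, so $s_m$ is not a function of the other rates.

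\subsection{$\DX_0$ and $\DX_1$: no knowledge and full knowledge of I-SFR}
A controller that knows only $\bar s$ uses one green ratio vector. A controller that sees $s$ uses a \emph{plan} $\gamma:E\to\GX$. Their stability regions are
\[
\DX_0=\{\bar s\circ g:\ g\in\GX\},\qquad
\DX_1=\{\EE[s\circ\gamma(s)]:\ \gamma:E\to\GX\}.
\]
Both sets are compact and convex. Constant plans show that $\DX_0\subseteq\DX_1$.

\begin{lemma}
\label{L:retime}
There are a point $c\in\DX_0$ and a weight vector $\omega$, both with positive entries, such that
\begin{enumerate}
\item[(i)] $c$ maximizes $z\mapsto\omega\cdot z$ over $\DX_0$;
\item[(ii)] for each nondegenerate $m$ there is $\eta>0$ with $c+\eta\one_m\in\DX_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g$ maximize $\prod_k g_k$ over $\GX$. All its entries are positive, because the average of all phases has a positive product. For any $g'\in\GX$, the derivative of $\sum_k\log g_k$ in the direction $g'-g$ is at most zero:
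\[
\sum_k (g'_k-g_k)/g_k\le0 .
\]
This is (i), with $c=\bar s\circ g$ and $\omega_k=1/c_k$.

(ii) If $m$ conflicts with $\mu$, then $0<g_m\le1-g_\mu<1$. Write $g$ as a mixture of phases, and separate the phases that serve $m$ from the rest. This gives
\[
g=g_m\,g^++(1-g_m)\,g^-,\qquad g^\pm\in\GX,\quad g^+_m=1,\quad g^-_m=0 .
\]
The component of $s_m$ orthogonal in $L^2$ to the other rates is nonzero. Dividing it by its second moment gives a function $\xi$ of $s$ with $\EE[\xi s]=\one_m$. Choose $\eta>0$ so small that $g_m+\eta\xi\in[0,1]$ on the finite set $E$. Then
\[
\gamma(s)=g+\eta\,\xi\,(g^+-g^-)
\]
lies on the segment from $g^-$ to $g^+$, so it is a plan. Its capacity vector is
\begin{equation}
\EE[s\circ\gamma(s)]=c+\eta\,\EE[\xi s]\circ(g^+-g^-)=c+\eta\one_m .
\label{E:gain}
\end{equation}
\end{proof}

For independent varying rates, the multiplier $\xi=(s_m-\bar s_m)/\operatorname{Var}s_m$ also satisfies $\EE[\xi s]=\one_m$. With this choice, $m$ keeps its share of green but receives it at better moments. The other movements keep their shares too, at moments unrelated to their own rates.

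\begin{example}
\label{Ex:1}
Take the intersection in Example~1 of \citet{LinLi}. It has $\GX=\{g\ge0:g_1+g_2\le1\}$ and independent rates in $\{1,2\}$, with $\bar s=(1.7,1.5)$. Here $g=(\frac12,\frac12)$ and $c=(0.85,0.75)$. Serve movement~1 with probability $5/7$ when $s_1=2$, and serve movement~2 in all other cases. Each movement still has green half of the time, and the capacity vector becomes $(1,0.75)$.
\end{example}

\subsection{$\DX_\theta$: partial knowledge of I-SFR}
Now suppose that the prediction succeeds with probability $\theta$, independently of $s$, and otherwise carries no information. We take the formula of \citet{LinLi} as the definition of the region:
\begin{equation}
\DX_\theta=\{\theta y+(1-\theta)z:\ y\in\DX_1,\ z\in\DX_0\}.
\label{E:Dtheta}
\end{equation}

\begin{theorem}
\label{T:main}
Assume that some movement is nondegenerate, and let $0\le\ta<\tb\le1$. Then $\DX_{\ta}\subsetneq\DX_{\tb}$, and there are points $\ala\in\bar f(\DX_{\ta})$ and $\alb\in\bar f(\DX_{\tb})$ with $\alb\vdash\ala$. They can be chosen with positive entries and with $\alb$ strictly larger in every nondegenerate movement.
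\end{theorem}

\begin{proof}
Put $\delta=\tb-\ta$. Since $\DX_1$ is convex,
\begin{equation}
\ta y+\delta y'+(1-\tb)z\in\DX_{\tb}\qquad\text{for all }y,y'\in\DX_1,\ z\in\DX_0 .
\label{E:mix}
\end{equation}
Taking $y'=z$ gives $\DX_{\ta}\subseteq\DX_{\tb}$.

Take $c$ and $\omega$ from Lemma~\ref{L:retime}, let $y$ maximize the $\omega$-weighted sum over $\DX_1$, and set
\[
\ala=\ta y+(1-\ta)c .
\]
This point has positive entries. By \eqref{E:Dtheta} it maximizes the $\omega$-weighted sum over $\DX_{\ta}$. The weights are positive, so $\ala\in\bar f(\DX_{\ta})$.

Averaging the points in Lemma~\ref{L:retime}(ii) gives $c+v\in\DX_1$, where $v\ge0$ is positive in every nondegenerate movement. Now \eqref{E:mix} with $y'=c+v$ and $z=c$ gives $\ala+\delta v\in\DX_{\tb}$. Let $\alb$ maximize the sum of the entries over the compact set $\{\beta\in\DX_{\tb}:\beta\ge\ala+\delta v\}$. Then $\alb\in\bar f(\DX_{\tb})$ and $\alb\vdash\ala$. In particular, $\alb\notin\DX_{\ta}$.
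\end{proof}

\begin{example}
\label{Ex:2}
In Example~\ref{Ex:1}, the weights $\omega=(1/0.85,\,1/0.75)$ select $y=(0.7,1.15)$. For $\ta=\frac12$ and $\tb=1$, the frontier point $\ala=(0.775,0.95)$ is dominated by $(0.85,0.95)\in\DX_1$.

It matters that $y$ and $c$ maximize the same weighted sum. Example~2 of \citet{LinLi} improves $(1.19,0.45)\in\bar f(\DX_0)$ to $(1.295,0.555)\in\bar f(\DX_1)$. The midpoint $(1.2425,0.5025)$ of these two points is not in $\bar f(\DX_{1/2})$. It is dominated by the midpoint $(1.2425,0.5325)$ of $(1.7,0)\in\DX_0$ and $(0.785,1.065)\in\DX_1$.
\end{example}

\subsection{Scope of the theorem}
The following remarks compare Theorem~\ref{T:main} with the original statement. They are not used in its proof.

\emph{A hypothesis is necessary.} The original theorem leaves its hypotheses to the surrounding text, and variation of the rates alone does not suffice. For the intersection of Example~\ref{Ex:1} with identical random rates $s_1=s_2$, every $\DX_\theta$ equals $\{z\ge0:z_1+z_2\le\bar s_1\}$.

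Our hypothesis is exact when $E$ is a product and every conflict-free set of movements is a phase. If it fails, all movements with a conflict have constant rates. For any plan $\gamma$, the vector with entries $\EE[s_k\gamma_k(s)]/\bar s_k$ then agrees with $\EE[\gamma(s)]\in\GX$ on those movements, and lies in $[0,1]$ on the others. So it belongs to $\GX$, and all the regions coincide.

\emph{Shared lanes.} If $E$ is not a product, rates in a shared lane may be exactly proportional. The same proof covers this case. Let $B$ be a set of movements that every undominated phase serves entirely or not at all, and let $m\in B$ have a conflict. Suppose that two values $s'\vdash s''$ in $E$ agree outside $B$. This holds, for instance, if the rates in $B$ are independent of the rest and take two ordered values.

Let $\xi$ equal $1/\Pr(s=s')$ at $s'$, $-1/\Pr(s=s'')$ at $s''$, and $0$ elsewhere. Then $\EE[\xi s]=s'-s''$. Since $g$ maximizes the product of its entries, it mixes only undominated phases, so $g^+-g^-$ equals $1$ on $B$. The gain in \eqref{E:gain} becomes $v=\eta(s'-s'')\vdash0$. Strict inclusion and domination follow as before.

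\emph{Regions of pairs.} \citet{LinLi} also write the region as the set of pairs $(a,R)$ with $(I-R)^{-1}a\in\DX_\theta$. Theorem~\ref{T:main} gives that version too. The inclusion is immediate. If $\alpha\in\bar f(\DX_\theta)$ has positive entries, then $(\alpha,0)$ is a frontier pair. Indeed, a dominating pair would have $\lambda=a+R\lambda\ge a\ge\alpha$ with $a\ne\alpha$ or $R\lambda\ne0$, and hence $\lambda\vdash\alpha$. Thus $(\alb,0)\vdash(\ala,0)$ are frontier pairs, and the inclusion is strict.

\section{Network control and stability}
\label{S:BP}

\subsection{Predictions and admissible demand}
When the prediction succeeds, the predicted I-SFR is $\hat s(t)=s(t)$. When it fails, $\hat s(t)$ is a guess with mean $\bar s$. We make three assumptions.
\begin{enumerate}
\item[(A1)] The inputs of an interval are $a(t)$, $R(t)$, $s(t)$, $\hat s(t)$ and the success indicator. They have a fixed joint law and are independent of the past, including $x(t)$. The arrivals are bounded, and $\EE\|x(0)\|^2<\infty$.
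\item[(A2)] $R(t)$ is independent of the triple formed by $s(t)$, $\hat s(t)$ and the success indicator.
\item[(A3)] Under the control in use, $\EE[\hat s_m(t)-s_m(t)\mid x(t),R(t),\phi_m(t)=1]=0$ for all $m$ and $t$.
\end{enumerate}
Assumption (A3) combines the unbiasedness under green of \citet{LinLi} with the independence properties used in the proof of their Lemma~3. It holds if the guess is always $\bar s$ and the phase is a function of $x(t)$, $R(t)$ and $\hat s(t)$, because then $\EE[s(t)\mid\hat s(t)]=\hat s(t)$.

Let $\DX_\theta^-$ be the set of $\lambda$ such that, for some $\epsilon>0$, the whole box $\{z:\lambda\le z\le\lambda+\epsilon\one\}$ lies in $\DX_\theta$. In the terminology of \citet{LinLi}, this is $\DX_\theta$ without its general upper frontier.

\subsection{BP control with predicted I-SFR}
BP chooses
\begin{equation}
\phi(t)\in\arg\max_{\phi\in\Phi}\ w(t)\cdot\big(\hat s(t)\circ\phi\big),\qquad w(t)=(I-R(t))^{\top}x(t).
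\label{E:BP}
\end{equation}
Since $\Phi$ is a product, each intersection solves its own part of this problem.

\begin{theorem}
\label{T:BP}
If $\lambda\in\DX_\theta^-$ and (A1)--(A3) hold under the control \eqref{E:BP}, then the network is strongly stable:
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{m\in\MM}\EE[x_m(t)]<\infty .
\]
\end{theorem}

The proof is in \ref{Ap:proof}. The next example shows that (A3) cannot be replaced by $\EE[\hat s(t)]=\bar s$.

\begin{example}
Take the phases of Example~\ref{Ex:1}, with $R=0$, $\theta=0$ and $s_2=1$. Let $s_1$ be $0$ or $2$ with equal probability, and let $\hat s$ be an independent copy of $s$. The constant arrivals $(0.6,0.1)$ lie in $\DX_0^-$. For $t\ge1$ we have $x_2(t)>0$, so BP serves movement~2 whenever $\hat s_1(t)=0$. Hence $\EE[u_1(t)]\le\frac12<0.6$, and $\EE[x_1(t)]$ grows linearly.
\end{example}

\section{Conclusion and outlook}
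\label{S:conc}
In the model \eqref{E:Dtheta}, one nondegenerate movement is enough for every increase in prediction ability to lift the frontier. At the proportionally fair point, that movement has both green and red time to rearrange. An orthogonal rearrangement raises its capacity alone, and the proportionally fair weights identify a frontier point that inherits the gain.

Theorem~\ref{T:main} concerns the region of all demand vectors. It does not say that a given demand pattern with given turning ratios can be scaled up, since the bottleneck of that pattern may lie elsewhere. Measuring the gain along a given pattern, and allowing for time lost at phase switches, are natural next steps.

\appendix

\section{Table of notations}
\begin{center}
\begin{tabular}{ll}
\hline
$\MM$, $\Phi$, $\GX$ & movements, phases, green ratio vectors\\
$s$, $\bar s$, $\hat s$, $E$ & I-SFR vector, its mean, its prediction, its possible values\\
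$\theta$, $\DX_\theta$, $\bar f$ & prediction ability, stability region, precise upper frontier\\
$g$, $c$, $\omega$ & proportionally fair green ratios, capacities and weights\\
$\gamma$, $\xi$ & plan, retiming multiplier\\
$a$, $R$, $\lambda$ & exogenous arrival rates, turning matrix, demand rates\\
$x$, $u$, $w$ & queue lengths, offered service, BP weights\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{T:BP}}
\label{Ap:proof}
\begin{proof}
Since $\lambda\in\DX_\theta^-$ and $(I-R)^{-1}\ge0$, there is $\epsilon>0$ such that $z=(I-R)^{-1}(a+\epsilon\one)$ lies in $\DX_\theta$. Write $z=\theta\,\EE[s\circ\gamma(s)]+(1-\theta)\,\bar s\circ g'$, with a plan $\gamma$ and $g'\in\GX$.

Fix $t$, and omit it from $x,u,w,s,\hat s,\phi$. Queue increments are bounded, so all expectations below are finite. Define $\hat g\in\GX$ to be $\gamma(s)$ if the prediction succeeds and $g'$ if it fails. Then $\hat s\circ\hat g$ has mean $z$. By (A1) and (A2), it is independent of $w$, and $\EE[w]=(I-R)^\top\EE[x]$. Therefore
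\begin{equation}
\EE[w\cdot u]=\EE[w\cdot(\hat s\circ\phi)]\ge\EE[w\cdot(\hat s\circ\hat g)]=\EE[w]\cdot z=\EE[x]\cdot(a+\epsilon\one).
\label{E:compare}
\end{equation}
The first equality is (A3). The inequality holds because a maximizer of a linear function over $\Phi$ also maximizes it over $\GX$.

Put $b=a(t)+R(t)u$. By \eqref{E:queue}, $0\le x(t+1)\le\max\{x-u,0\}+b$. Hence
\[
\|x(t+1)\|^2\le\|x-u\|^2+2x\cdot b+\|b\|^2\le\|x\|^2+K+2x\cdot a(t)-2w\cdot u,
\]
where the constant $K$ bounds $\|u\|^2+\|b\|^2$. Taking expectations and using (A1) and \eqref{E:compare}, we obtain
\[
\EE\|x(t+1)\|^2\le\EE\|x(t)\|^2+K-2\epsilon\sum_m\EE[x_m(t)].
\]
Summing over $t<T$ and dividing by $2\epsilon T$ bounds the upper limit in the theorem by $K/(2\epsilon)$.
\end{proof}

\end{document}
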